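# The Smallest Recursively Feasible Offline Tube for Data-Driven Robust Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies robust predictive control schemes that reset the nominal state to the measurement and assemble the tube from matrix sets computed offline, as in the interval matrix scheme of Quartullo, Garulli and Leomanni. Among the tubes of this form that preserve feasibility for all time-varying polytopic constraints and all known exogenous inputs, a smallest one is shown to exist and is given explicitly. For data-driven interval and matrix zonotope models, offline semidefinite programming yields a recursively feasible tube contained in the interval tube. It is also contained in the smallest tube for a noise bound multiplied by Grothendieck's constant $K_G<1.783$, whatever the state dimension $n$ and the horizon. Under the Unique Games Conjecture, achieving a smaller factor is NP-hard. For the interval tube, the worst-case factor in the coordinate directions grows as $\sqrt{\pi n/2}$ when the feedback gain causes no cancellations, and is unbounded otherwise.

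## I. Introduction

Data-driven predictive control computes constrained control actions from recorded trajectories [2], [3]. When the data are corrupted by bounded disturbances, many models are compatible with them, and the constraints must be tightened by a tube. The tube has to contain the prediction error. It also has to ensure that a problem which is feasible now remains feasible at the next step. For a known model with additive disturbances, the exact error sets meet both requirements [4]. Under model uncertainty the error depends on the planned trajectory, and the two requirements differ.

Matrix zonotopes built from data [5] are propagated along the horizon in [6], [7], without a guarantee of recursive feasibility. Such guarantees are obtained in [8], [9] with a tube of fixed cross-section. Quartullo, Garulli and Leomanni [1] obtain a tube that depends on the plan, is recursively feasible, and leads to linear constraints with precomputed coefficients. They overapproximate the error sets by interval matrices, and their feasibility proof relies on that overapproximation. This raises a question: *how much of the overapproximation does recursive feasibility actually require?*

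In this paper the question is answered for all tubes with the structure of [1], in which the interval matrices are replaced by arbitrary compact convex sets of matrices. The tube is designed from the model and the gain only, so it must preserve feasibility for all time-varying polytopic constraints and known exogenous inputs. The contributions are as follows.

1. A smallest tube with this property exists and is given by a set recursion (Theorem 1). It can be strictly larger than the error sets of [1], which can themselves lose feasibility even under constant box constraints.
2. For the data-driven interval and zonotope models, a tube computed by semidefinite programming matches the smallest one up to a factor $K_G$ in the noise bound. Under the Unique Games Conjecture, any smaller factor is NP-hard to achieve (Theorem 2).
3. In the coordinate directions, the tube of [1] matches the smallest one up to a factor $\mu\kappa_n$. Here $\kappa_n\sim\sqrt{\pi n/2}$, and $\mu\geq1$ measures cancellations caused by the gain. The constant is exact for $\mu=1$, and the factor $\mu$ cannot be removed (Theorem 3).
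4. In the variable-horizon scheme of [1], the new tubes retain recursive feasibility and finite-time arrival at the terminal set, with a feasible domain at least as large (Theorem 4).

Offline bounds for parametric uncertainty also appear in [10]. Enlarging a scalar tube to absorb the change of plan is the mechanism of [11]. These works give sufficient constructions. The closest precedent for a necessary tightening is [12], which treats chance constraints with additive noise. For a given controller structure and given constraints, recursive feasibility is tested in [13] and characterized, under model uncertainty, in [14]. To the best of our knowledge, a smallest plan-dependent tube has not been identified before. The shifted plan used below is that of [4], [1], and the semidefinite relaxation is that of [15].

Section II collects preliminary material, and Section III formulates the problem. The results are stated in Section IV and illustrated in Section V. Section VI concludes the paper. The main proofs are in the Appendix.

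## II. Notation and preliminaries

Sums $\oplus$, $\sum$ of sets are Minkowski sums, and $\mathcal A\mathcal B=\{AB\mid A\in\mathcal A,\,B\in\mathcal B\}$. Absolute values and inequalities are entrywise, and $[\![\Delta]\!]=\{E\mid |E|\le\Delta\}$. The convex hull is denoted by $\operatorname{co}$ and the interval hull by $\mathbb B$. The vectors $e_l$ form the canonical basis, and $\mathbf 1$ is the all-ones vector. Sums over $i<j$ start at $i=0$.

For a matrix $Q$ with $n$ columns, define

$$
\begin{aligned}
\beta_{\rm ex}(Q)&=\max_{\|w\|_\infty\le1}\|Qw\|_1,\qquad
\beta_{\rm abs}(Q)=\sum_{a,b}|Q_{ab}|,\\
\beta_{\rm sdp}(Q)&=\max_{y_b\in\mathbb R^n,\ \|y_b\|_2=1}\ \sum_a\Big\|\sum_bQ_{ab}y_b\Big\|_2 .
\end{aligned}\tag{1}
$$

Each of these is a maximum of sums of seminorms of the rows. Hence each is subadditive over blocks of rows, and does not decrease when a row is scaled up. The quantity $\beta_{\rm sdp}$ is the value of a semidefinite program [15].

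Let $\varepsilon$ be uniform on $\{-1,1\}^n$ and set $\kappa_n=n/\mathbb E|\mathbf 1^\top\varepsilon|$, so that $\kappa_n\sim\sqrt{\pi n/2}$. The following facts are classical.

**Proposition 1.** One has

$$
\beta_{\rm ex}\le\beta_{\rm sdp}\le\beta_{\rm abs},\qquad
\beta_{\rm sdp}\le K_G\,\beta_{\rm ex},\qquad
\beta_{\rm abs}\le\kappa_n\,\beta_{\rm ex},\tag{2}
$$

where $K_G<1.783$ is Grothendieck's constant. The last inequality is an equality if the rows of $Q$ are the $2^n$ sign vectors.

*Proof.* The first chain follows by taking collinear $y_b$ and by the triangle inequality. The second statement is Grothendieck's inequality [16]. The function $a\mapsto\mathbb E|a^\top\varepsilon|$ is convex and invariant under signed permutations. Averaging $|a|$ over permutations therefore gives $\mathbb E|a^\top\varepsilon|\ge\|a\|_1/\kappa_n$, and so $\beta_{\rm ex}(Q)\ge\mathbb E\|Q\varepsilon\|_1\ge\beta_{\rm abs}(Q)/\kappa_n$. If the rows are all the sign vectors, then $\|Q\varepsilon\|_1=2^nn/\kappa_n$ for every $\varepsilon$. $\square$

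Raghavendra and Steurer [17] proved that, under the Unique Games Conjecture (UGC), approximating $\beta_{\rm ex}$ within any constant factor below $K_G$ is NP-hard. A proof of the UGC has been announced in [18]. It is kept here as an explicit hypothesis.

## III. Problem Formulation

Consider the system

$$
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W=[\![\bar w]\!],\tag{3}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $[A\ \ B]\in\hat\Theta\oplus\mathcal D$. Here $\hat\Theta=[\hat A\ \ \hat B]$, and $\mathcal D$ is a nonempty compact convex set. A gain $K$ is fixed, and

$$
M=\begin{bmatrix}I\\K\end{bmatrix},\qquad \hat A_K=\hat\Theta M .
$$

### A. Uncertainty Models

Theorem 1 holds for any such $\mathcal D$. The other results concern sets of the form

$$
\mathcal D=[\![\Delta]\!]L,\qquad \Delta\in\mathbb R_{\ge0}^{n\times q},\quad L\in\mathbb R^{q\times(n+m)}.\tag{4}
$$

If $\Delta_l$ denotes the $l$-th column of $\Delta$, then

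$$
\mathcal D\zeta=[\![\,\Delta|L\zeta|\,]\!]=\sum_{l=1}^q|L\zeta|_l\,[\![\Delta_l]\!].\tag{5}
$$

The model is called an *interval model* if $L=I$, in which case $\Delta=[\Delta_A\ \ \Delta_B]$. The set-membership model of [1] is of this type. The model is called *rank-one* if $\Delta=\bar w\,d^\top$ with $d\ge0$. In that case $\mathcal D\zeta=\nu(\zeta)\mathcal W$, where $\nu(\zeta)=d^\top|L\zeta|$.

Let $\Phi$ be the full row rank matrix of recorded state-input pairs, let $X_+$ collect the successor states, and set $\hat\Theta=X_+\Phi^\dagger$. The two *data-driven models* are both rank-one:

- the interval model of [1] has $L=I$ and $d^\top=\mathbf 1^\top|\Phi^\dagger|$;
- the matrix zonotope of [5] has $L=\Phi^\dagger$ and $d=\mathbf 1$.

### B. Offline Tubes

Let $\xi$ be a sequence of nominal state-input pairs $\xi(i)=(z(i),v(i))$. An *offline tube* is a family of sets

$$
\mathcal B(j;\xi)=\mathcal C(j)\oplus\sum_{i<j}\mathcal G(j,i)\,\xi(i),\qquad j\ge0,\tag{6}
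$$

where $\mathcal C(j)\subset\mathbb R^n$ and $\mathcal G(j,i)\subset\mathbb R^{n\times(n+m)}$ are nonempty, compact and convex, and $\mathcal C(0)=\{0\}$. Inclusions between tubes are meant for all $j$ and $\xi$.

The *tightening* in a direction $f\in\mathbb R^n$ is

$$
\tau_j(\xi)=\max_{b\in\mathcal B(j;\xi)}f^\top b=c_j+\sum_{i<j}h_{j,i}(\xi(i)),\tag{7}
$$

where $c_j=\max_{b\in\mathcal C(j)}f^\top b$, and $h_{j,i}(\zeta)=\max_{G\in\mathcal G(j,i)}f^\top G\zeta$ is sublinear. The dependence on $f$ is omitted from the notation.

Given compact polytopes $\mathcal X,\mathcal U,\mathcal X_f$ and a weight $\gamma>0$, the controller of [1] solves

$$
\begin{aligned}
\min_{N\ge1,\ z,\ v}\quad&\gamma N+\sum_{j<N}\ell\big(v(j)-Kz(j)\big)\\
\text{s.t.}\quad&z(0)=x(k),\qquad z(j+1)=\hat\Theta\xi(j),\quad j<N,\\
&z(j)\oplus\mathcal B(j;\xi)\subseteq\mathcal X,\quad j\le N,\\
&v(j)\oplus K\mathcal B(j;\xi)\subseteq\mathcal U,\quad j<N,\\
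&z(N)\oplus\mathcal B(N;\xi)\subseteq\mathcal X_f,
\end{aligned}\tag{8}
$$

and applies $u(k)=v(0)$. The problem is first posed in [1] with the error sets

$$
\mathcal S(0)=\{0\},\qquad
\mathcal S(j+1)=(\hat A_K\oplus\mathcal DM)\,\mathcal S(j)\oplus\mathcal D\xi(j)\oplus\mathcal W\tag{9}
$$

in place of $\mathcal B$. These sets are then bounded by iterating a zonotopic operator $\mathbb T$ and taking interval hulls. Let $\Delta_S=\Delta|L|$ be the radius of $\mathbb B(\mathcal D)$, and let $\Delta_K=\Delta_S|M|$. The resulting *interval tube* is (see Appendix A)

$$
\mathcal B^{\mathbb T}(j;\xi)=\Big[\!\!\Big[\sum_{i<j}Y_{j-1-i}\big(\Delta_S|\xi(i)|+\bar w\big)\Big]\!\!\Big],\tag{10}
$$

$$
Y_j=|\hat A_K^j|+\sum_{i<j}Y_{j-1-i}\,\Delta_K|\hat A_K^i| .\tag{11}
$$

### C. Recursive Feasibility

The tube (10) does not depend on the constraints, and neither does the nesting argument of [1]. The following definition expresses this property without prescribing a candidate solution.

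A *task* consists of a horizon $N$, known additive inputs $p(0),\dots,p(N-1)\in\mathbb R^n$, and polytopes $\mathcal Z(0),\dots,\mathcal Z(N)\subset\mathbb R^{n+m}$. A *feasible plan from $x$* is a sequence $\xi(0),\dots,\xi(N)$ satisfying

$$
z(0)=x,\qquad z(j+1)=\hat\Theta\xi(j)+p(j),\qquad
\xi(j)\oplus M\mathcal B(j;\xi)\subseteq\mathcal Z(j).\tag{12}
$$

The *remaining task* is obtained by deleting $p(0)$ and $\mathcal Z(0)$ and lowering all indices by one.

**Definition 1.** An offline tube is *recursively feasible* if the following holds for every task with $N\ge1$, every feasible plan $\xi$, and every $\delta\in\mathcal D\xi(0)\oplus\mathcal W$: the remaining task has a feasible plan from $z(1)+\delta$.

The aim is to find the smallest such tube and to approximate it efficiently. To compare tubes, a subscript $\alpha>0$ indicates that a tube is built for $(\alpha\mathcal D,\alpha\mathcal W)$, with $\hat\Theta$ and $K$ unchanged. For the data-driven models, this amounts to multiplying the noise bound $\bar w$ by $\alpha$.

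## IV. Smallest Recursively Feasible Tube

Define the matrix sets

$$
\mathcal P(0)=\{I\},\qquad
\mathcal P(j+1)=\mathcal P(j)\hat A_K\ \oplus\ \mathcal P(j)\mathcal DM,\tag{13}
$$

and the offline tube

$$
\mathcal B^\star(j;\xi)=\sum_{i<j}\operatorname{co}\big(\mathcal P(j-1-i)\mathcal D\big)\xi(i)\ \oplus\ \sum_{i<j}\operatorname{co}\big(\mathcal P(i)\mathcal W\big).\tag{14}
$$

**Theorem 1.** The tube $\mathcal B^\star$ is recursively feasible in the sense of Definition 1, and it is contained in every offline tube with this property.

*Proof.* See Appendix.

The exact products of closed-loop matrices obey the recursion $\mathcal P\mapsto\mathcal P(\hat A_K\oplus\mathcal DM)$. In (13), the two copies of $\mathcal P(j)$ vary independently. Theorem 1 says that this loss of dependence is exactly what recursive feasibility costs. No choice of set representation in (6) avoids it, and no further loss is needed. For $\mathcal D=\{0\}$, the tube of [4] is recovered.

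From now on, let $\mathcal D$ have the form (4). Problem (8) needs only the tightenings in finitely many directions $f$: the facet normals of $\mathcal X$ and $\mathcal X_f$, and the facet normals of $\mathcal U$ multiplied by $K^\top$. Fix $f$ and one of the functions $\beta$ in (1). For $j=0,1,\dots$, compute $r_j\in\mathbb R^q$ and $s_j\in\mathbb R$ from

$$
Q_j=\begin{bmatrix}f^\top\hat A_K^j\\ \operatorname{diag}(r_{j-1})LM\\ \vdots\\ \operatorname{diag}(r_0)LM\hat A_K^{j-1}\end{bmatrix},\tag{15}
$$

$$
(r_j)_l=\beta\big(Q_j\operatorname{diag}(\Delta_l)\big),\qquad
s_j=\beta\big(Q_j\operatorname{diag}(\bar w)\big),\tag{16}
$$

where $Q_0=f^\top$. Then set

$$
\tau_j(\xi)=\sum_{i<j}\big(r_{j-1-i}^\top|L\xi(i)|+s_i\big).\tag{17}
$$

**Proposition 2.** The three choices of $\beta$ define recursively feasible offline tubes $\mathcal B^{\rm ex}$, $\mathcal B^{\rm sdp}$, $\mathcal B^{\rm abs}$, and

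$$
\mathcal B^\star\subseteq\mathcal B^{\rm ex}\subseteq\mathcal B^{\rm sdp}\subseteq\mathcal B^{\rm abs}\subseteq\mathcal B^{\mathbb T}.\tag{18}
$$

Moreover:

(i) For a rank-one model, $r_j=s_jd$ and $\mathcal B^{\rm ex}=\mathcal B^\star$. The smallest tightening is $\sum_{i<j}s^\star_{j-1-i}\big(1+\nu(\xi(i))\big)$, where

$$
s_j^\star=\max_{w\in\mathcal W}\Big\{|f^\top\hat A_K^jw|+\sum_{i<j}s^\star_{j-1-i}\,\nu(M\hat A_K^iw)\Big\}.\tag{19}
$$

(ii) For an interval model, $\mathcal B^{\rm ex}$ is contained in every recursively feasible offline tube for which all the functions $h_{j,i}$ have the form $a_{j,i}^\top|\zeta|$.

*Proof.* See Appendix.

A tube is called *bounded* if the sets $\mathcal B(j;0)$, $j\ge0$, are uniformly bounded. For a rank-one model with $\hat A_K$ Schur, define

$$
g^\star=\max_{w\in\mathcal W}\sum_{i\ge0}\nu(M\hat A_K^iw),\qquad
g^{\mathbb T}=\sum_{i\ge0}d^\top|L|\,|M|\,|\hat A_K^i|\,\bar w .\tag{20}
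$$

**Proposition 3.** For a rank-one model with $\hat A_K$ Schur, $\mathcal B^\star$ is bounded if and only if $g^\star<1$, and $\mathcal B^{\mathbb T}$ is bounded if and only if $g^{\mathbb T}<1$.

*Proof.* See Appendix.

Both are small-gain conditions, of the kind familiar from $\ell_1$ robust control [19]. By Theorem 1, the first one is a limit on what the data allow for the chosen gain: if $g^\star\ge1$, no recursively feasible offline tube is bounded.

The next two results measure the gaps in (18).

**Theorem 2.**

(i) For every model (4), $\mathcal B^{\rm sdp}\subseteq\mathcal B^{\rm ex}_{K_G}$. In particular, for rank-one models, including both data-driven models,

$$
\mathcal B^\star\subseteq\mathcal B^{\rm sdp}\subseteq\mathcal B^\star_{K_G}.\tag{21}
$$

(ii) Assume the UGC and let $1\le\alpha<K_G$. There is a horizon $N$ for which the following problem is NP-hard, for either data-driven model: given the data, $\bar w$, $K$ and $f$, return a number between the tightenings $\tau_N(0)$ of $\mathcal B^\star$ and of $\mathcal B^\star_\alpha$.

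*Proof.* See Appendix.

Every recursively feasible offline tube contains $\mathcal B^\star$. Hence, under the UGC and unless $\mathrm P=\mathrm{NP}$, no such tube with polynomial-time computable tightenings improves the constant in (21).

For an interval model, consider the condition

$$
\Delta\,|M|\,|\hat A_K^i|\le\mu\,\Delta\,|M\hat A_K^i|\qquad\text{for all }i\ge0,\tag{22}
$$

with $\mu\ge1$. It holds whenever $\Delta_B|K|\le(\mu-1)\Delta_A$. Thus $\mu=1$ if $B$ is known. A finite $\mu$ always exists for the data-driven interval model, because there $d>0$.

**Theorem 3.**

(i) For every model (4), $\mathcal B^{\rm abs}\subseteq\mathcal B^\star_{\kappa_n}$. For an interval model satisfying (22), $\mathcal B^{\mathbb T}\subseteq\mathbb B(\mathcal B^\star_{\mu\kappa_n})$.

(ii) For every $n$ and $0<\alpha<\kappa_n$, there are a data-driven interval model and a gain, satisfying (22) with $\mu=1$, such that $\mathcal B^{\mathbb T}$ is unbounded and $\mathcal B^\star_\alpha$ is bounded.

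(iii) For every $\mu>1$ and $0<\alpha<\mu$, the same happens for an interval model with $n=2$ and $m=1$ that satisfies (22).

*Proof.* See Appendix.

The closed-loop properties require the following assumptions.

**Assumption 1.** One has $\mathcal X_f\subseteq\mathcal X$, $K\mathcal X_f\subseteq\mathcal U$ and $(\hat A_K\oplus\mathcal DM)\mathcal X_f\oplus\mathcal W\subseteq\mathcal X_f$.

**Assumption 2.** The function $\ell$ is continuous, vanishes at the origin and is positive elsewhere. Problem (8) is feasible at $k=0$, with optimal cost $J_0^*$.

**Theorem 4.** Let (8) use one of $\mathcal B^\star,\mathcal B^{\rm ex},\mathcal B^{\rm sdp},\mathcal B^{\rm abs}$, and let Assumptions 1–2 hold. Then, for every admissible system and disturbance sequence, (8) is feasible at all times, with $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$. For all $k\ge\lfloor J_0^*/\gamma\rfloor$, one has $x(k)\in\mathcal X_f$ and $u(k)=Kx(k)$. Moreover, every state that is feasible with $\mathcal B^{\mathbb T}$ is feasible with these tubes, at no larger optimal cost.

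*Proof.* See Appendix.

For interval models, (17) has the same form as the tightening of [1]. Only the coefficients change, so the online problem has the same size. The zonotope model needs one auxiliary variable per data sample and stage.

For rank-one models, the offline work is one semidefinite program per direction and stage. These need not be solved exactly. In (16), one may use any number between $\beta_{\rm sdp}$ and $\min\{\beta_{\rm abs},(1+\eta)\beta_{\rm sdp}\}$. The proofs treat one direction at a time, so Theorem 4 is unaffected, and (21) holds for the tightenings with $(1+\eta)K_G$ in place of $K_G$. For fixed $\eta>0$, the computation is polynomial in the size of the data and in the horizon.

## V. Examples

Both examples are solved in closed form.

### A. The Error Sets Can Lose Feasibility

Consider the interval model

$$
\begin{aligned}
x_1^+&=u,&x_2^+&=\theta_1x_1,&x_3^+&=(\theta_2-1)x_2,\\
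x_4^+&=2x_2,&x_5^+&=(1+\theta_3)x_3+x_4,&|\theta_i|&\le1,
\end{aligned}
$$

with $K=0$ and $\bar w=0$. Let $\mathcal X=[-3,3]^5$, $\mathcal U=[-1,1]$ and $\mathcal X_f=[\![(\tfrac12,\tfrac12,1,1,3)^\top]\!]$. All closed-loop matrices are nilpotent, and Assumption 1 holds. Let problem (8) use the sets (9).

From $x(0)=e_1$, the input $v=0$ gives $z(j)=0$ for $j\ge1$, and

$$
\mathcal S(1)=[-1,1]e_2,\quad
\mathcal S(2)=\{\theta_1((\theta_2-1)e_3+2e_4)\},\quad
\mathcal S(3)=[-2,2]e_5 .
$$

The problem is therefore feasible with $N=3$.

If the true system has $\theta_1=1$, then $x(1)=u(0)e_1+e_2$. Every plan from this state has $z(1)=v(0)e_1-e_3+2e_4\notin\mathcal X_f$, which excludes $N=1$. Every longer plan has $z_5(2)=1$. Since $e_3\in\mathcal S(1)$ and $e_5\in\mathcal D\xi(1)$, recursion (9) gives $2e_5+e_5\in\mathcal S(2)$. The state constraint then requires $4\le3$.

Thus the problem is infeasible at $k=1$ for every horizon. The sets (9) could not be used in (8) even if they were easy to compute.

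### B. Tolerated Noise Level

Let $n$ be a power of 4, and let $U$ be the $n\times n$ Kronecker power of $\tfrac12\mathbf 1\mathbf 1^\top-I_4$. The matrix $U$ is symmetric and orthogonal, has entries $\pm n^{-1/2}$, and satisfies $U\mathbf 1=\mathbf 1$. Take $A=U/2$, $B=I$, $K=0$ and $\bar w=\omega\mathbf 1$.

Starting from the origin, apply $ae_l$ and then $-aUe_l/2$ for $l=1,\dots,n$, where $a=1+\sqrt n/2$. If the realized disturbance is zero, then $\hat\Theta=[A\ \ B]$ and, up to the order of the samples,

$$
\Phi=a\begin{bmatrix}0&I\\I&-U/2\end{bmatrix},\qquad
\Phi^\dagger=\frac1a\begin{bmatrix}U/2&I\\I&0\end{bmatrix}.
$$

The data-driven interval model thus has $\mathcal DM=[\![\omega\mathbf 1\mathbf 1^\top]\!]$. All closed-loop matrices have spectral norm at most $\tfrac12+n\omega$, and one of them has this number as an eigenvalue. So the model is robustly stable exactly when $2n\omega<1$. In that range it has a polytopic robust invariant set.

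In (20), the maximum is attained at $w=\omega\mathbf 1$, and

$$
g^\star=2n\omega,\qquad g^{\mathbb T}=2n\omega\,\frac{2+\sqrt n}{3}.
$$

The Cauchy–Schwarz inequality gives $\beta_{\rm sdp}(U^i)\le n$. The coefficients of $\mathcal B^{\rm sdp}$ therefore satisfy

$$
s_j\le\omega2^{-j}\|U^jf\|_1+n\omega\sum_{i<j}2^{-i}s_{j-1-i},
$$

and they are summable when $2n\omega<1$.

Hence the semidefinite tube stays bounded up to the stability limit of the model, while the interval tube diverges earlier (Table I). In the intermediate range, the limit set $\mathcal X_\infty$ of [1, Thm. 2] is unbounded as well, since its partial sums have the interval hulls $\mathcal B^{\mathbb T}(j;0)$.

**Table I.** Supremum of the values of $2n\omega$ for which the tube is bounded.

| Tube | $n=4$ | $n=16$ | $n=64$ | $n=256$ |
|---|---|---|---|---|
| $\mathcal B^{\mathbb T}$ | 3/4 | 1/2 | 3/10 | 1/6 |
| $\mathcal B^{\rm sdp}$ and $\mathcal B^\star$ | 1 | 1 | 1 | 1 |

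## VI. Conclusions

The smallest offline tube that preserves feasibility for every task has been determined. For data-driven models, it reduces to a scalar recursion in each constraint direction, and it can be matched in polynomial time up to Grothendieck's constant in the noise bound. Interval propagation can lose a factor of order $\sqrt n$, and more when the gain causes cancellations.

The minimality result does not cover tightenings tuned to one constraint set, or schemes that retain the previous nominal state or optimize the tube online. For general set-membership intervals, the factor $K_G$ is proved only relative to the class in Proposition 2(ii). Whether $\mathcal B^\star$ itself admits a polynomial-time constant-factor approximation in that case remains open.

## Appendix

### A. Auxiliary material

Formula (10) restates Lemmas 1–2 of [1]. By the first of these, the interval matrices of [1] have radii $Y_j\Delta_S$ and $Y_j\bar w$, where

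$$
Y_j=|\hat A_K^j|+\sum_{i<j}|\hat A_K^{j-1-i}|\,\Delta_KY_i .
$$

In terms of the formal series $Y=\sum_jY_jt^j$ and $H=\sum_j|\hat A_K^j|t^j$, this reads $Y=(I-tH\Delta_K)^{-1}H$. The right-hand side equals $H(I-t\Delta_KH)^{-1}$, which gives (11).

Given $\xi$ and $\delta\in\mathcal D\xi(0)\oplus\mathcal W$, define the shifted sequence

$$
\xi^+(i)=\xi(i+1)+M\hat A_K^i\delta,\tag{23}
$$

and consider the inequality

$$
f^\top\hat A_K^j\delta+\tau_j(\xi^+)\le\tau_{j+1}(\xi).\tag{24}
$$

**Lemma 1.** An offline tube is recursively feasible if and only if (24) holds for all $f$, all $j\ge0$, all sequences $\xi$ and all $\delta\in\mathcal D\xi(0)\oplus\mathcal W$.

*Proof.* Suppose that (24) holds. Since the sets are compact and convex, $\hat A_K^j\delta\oplus\mathcal B(j;\xi^+)\subseteq\mathcal B(j+1;\xi)$. Multiplying by $M$ and adding $\xi(j+1)$ gives

$$
\xi^+(j)\oplus M\mathcal B(j;\xi^+)\subseteq\xi(j+1)\oplus M\mathcal B(j+1;\xi).
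$$

If $\xi$ is a feasible plan, then $\xi^+$ starts at $z(1)+\delta$ and obeys the nominal dynamics, because $\hat\Theta M=\hat A_K$. It is thus feasible for the remaining task.

Conversely, fix $f,j,\xi,\delta$. Consider the task with $N=j+1$, $p(i)=z(i+1)-\hat\Theta\xi(i)$ and

$$
\mathcal Z(i)=\{(x,u)\mid u-Kx=v(i)-Kz(i),\ \|x\|_\infty\le R\}.
$$

Add to $\mathcal Z(j+1)$ the constraint $f^\top x\le f^\top z(j+1)+\tau_{j+1}(\xi)$. Since $u-Kx$ vanishes on the range of $M$, the plan $\xi$ is feasible for large $R$.

By recursive feasibility, the remaining task has a feasible plan $\tilde\xi$ from $z(1)+\delta$. This plan must satisfy $\tilde v(i)-K\tilde z(i)=v(i+1)-Kz(i+1)$. Hence $\tilde z(i)-z(i+1)=\hat A_K^i\delta$, that is, $\tilde\xi=\xi^+$. The added constraint at its last stage is (24). $\square$

The equality constraints in this proof are only a convenience. By compactness, the same conclusion follows if they are replaced by slabs whose width tends to zero.

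**Lemma 2.** Fix $f$. Let $h_j$ be sublinear functions and $s_j$ real numbers, and define

$$
\pi_j(\delta)=f^\top\hat A_K^j\delta+\sum_{i<j}h_{j-1-i}(M\hat A_K^i\delta).\tag{25}
$$

Suppose that, for all $j$, all $\zeta$, all $D\in\mathcal D$ and all $w\in\mathcal W$,

$$
\pi_j(D\zeta)\le h_j(\zeta),\qquad \pi_j(w)\le s_j.\tag{26}
$$

Then $\tau_j(\xi)=\sum_{i<j}\big(h_{j-1-i}(\xi(i))+s_i\big)$ satisfies (24).

*Proof.* By subadditivity of the $h_i$, the left-hand side of (24) is at most

$$
\pi_j(\delta)+\sum_{i<j}\big(h_{j-1-i}(\xi(i+1))+s_i\big)
=\pi_j(\delta)+\tau_{j+1}(\xi)-h_j(\xi(0))-s_j .
$$

Write $\delta=D\xi(0)+w$. Since $\pi_j$ is sublinear, (26) gives $\pi_j(\delta)\le h_j(\xi(0))+s_j$. $\square$

**Lemma 3.** Let $Q\in\mathbb R^{m_0\times n}$, $\eta>0$ and $\bar w=\omega\mathbf 1$. There are a trajectory of length $2n+m_0$ and a gain for which the two data-driven models coincide, $\hat A_K=0$, and

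$$
g^\star=\omega\big(\eta n+\beta_{\rm ex}(Q)\big),\qquad
g^{\mathbb T}=\omega\big(\eta n+\beta_{\rm abs}(Q)\big).
$$

*Proof.* Take $m=n+m_0$, $A=0$, $B=[\eta^{-1}I\ \ 0]$ and $K=\begin{bmatrix}0\\Q\end{bmatrix}$. From $x(0)=0$ and with zero disturbance, apply the inputs

$$
e_1,\,0,\,e_2,\,0,\,\dots,\,e_n,\,0,\,e_{n+1},\,\dots,\,e_m .
$$

Up to the order of its columns, $\Phi=\operatorname{diag}(\eta^{-1}I_n,I_m)$. Hence $\hat\Theta=[A\ \ B]$, $\hat A_K=BK=0$, and both models equal $[\![\bar w\,[\eta\mathbf 1^\top\ \ \mathbf 1^\top]]\!]$. In particular, $\nu(Mw)=\eta\|w\|_1+\|Qw\|_1$. Only $i=0$ contributes to (20), and the maximum is attained at a vertex of $\mathcal W$. $\square$

### B. Proof of Theorem 1

Fix $f$ and set

$$
\pi_j^\star(\delta)=\max_{P\in\mathcal P(j)}f^\top P\delta,\qquad
h_j^\star(\zeta)=\max_{D\in\mathcal D}\pi_j^\star(D\zeta),\qquad
s_j^\star=\max_{w\in\mathcal W}\pi_j^\star(w).
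$$

The tightening of $\mathcal B^\star$ is $\sum_{i<j}\big(h^\star_{j-1-i}(\xi(i))+s_i^\star\big)$. By (13),

$$
\pi_{j+1}^\star(\delta)=\pi_j^\star(\hat A_K\delta)+h_j^\star(M\delta).
$$

Iterating this identity shows that $\pi_j^\star$ is given by (25) with $h=h^\star$. Condition (26) holds by definition, so $\mathcal B^\star$ is recursively feasible by Lemmas 1 and 2.

Now take any recursively feasible offline tube, with tightening (7). By Lemma 1 it satisfies (24), which is applied to three sequences. In each of them, the entries of $\xi$ that are not mentioned are zero.

First, take $\xi(i+1)=t\zeta$ for one index $i<j$, and $\delta=0$. Dividing by $t$ and letting $t\to\infty$ gives

$$
h_{j+1,i+1}(\zeta)\ge h_{j,i}(\zeta).\tag{27}
$$

Second, take $\xi(0)=t\zeta$ and $\delta=tD\zeta$ with $D\in\mathcal D$. The same limit gives

$$
h_{j+1,0}(\zeta)\ge f^\top\hat A_K^jD\zeta+\sum_{i<j}h_{j,i}(M\hat A_K^iD\zeta).\tag{28}
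$$

Third, take $\xi=0$ and $\delta=w\in\mathcal W$. This gives

$$
c_{j+1}-c_j\ge f^\top\hat A_K^jw+\sum_{i<j}h_{j,i}(M\hat A_K^iw).\tag{29}
$$

We claim that $h_{j,i}\ge h^\star_{j-1-i}$ for all $i<j$. The claim is empty for $j=0$. Suppose that it holds for $j$. Then (27) gives it for the pairs $(j+1,i+1)$. The right-hand side of (28) is at least $\pi_j^\star(D\zeta)$, and maximizing over $D$ gives it for $(j+1,0)$. This proves the claim.

By the claim, (29) yields $c_{j+1}-c_j\ge s_j^\star$. Since $c_0=0$, the tightening (7) is at least that of $\mathcal B^\star$ in every direction, which proves the inclusion. $\square$

### C. Proof of Proposition 2

By induction, $(r_j)_l$ and $s_j$ are seminorms in $f$, being maxima of nonnegative combinations of seminorms. They are therefore the support functions of symmetric compact convex sets $\mathcal R_{j,l}$ and $\mathcal V_j$. So (17) is the tightening of the offline tube with

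$$
\mathcal C(j)=\sum_{i<j}\mathcal V_i,\qquad
\mathcal G(j,i)=\{[b_1\ \cdots\ b_q]L\mid b_l\in\mathcal R_{j-1-i,l}\}.
$$

With $h_j(\zeta)=r_j^\top|L\zeta|$, the function (25) satisfies

$$
\max\{\pi_j(\delta),\pi_j(-\delta)\}=\|Q_j\delta\|_1.\tag{30}
$$

Consequently, the maximum of $\pi_j$ over a box $[\![\sigma]\!]$ equals $\beta_{\rm ex}(Q_j\operatorname{diag}(\sigma))$. Condition (26) follows from (5), the sublinearity of $\pi_j$ and $\beta\ge\beta_{\rm ex}$. The three tubes are thus recursively feasible, and they contain $\mathcal B^\star$ by Theorem 1.

The next two inclusions in (18) follow by induction from (2) and monotonicity under row scaling. For $\beta_{\rm abs}$, set $y_j^\top=\mathbf 1^\top|Q_j|$. Then $r_j^\top=y_j^\top\Delta$, $s_j=y_j^\top\bar w$ and

$$
y_j^\top=|f^\top\hat A_K^j|+\sum_{i<j}y_{j-1-i}^\top\,\Delta|LM\hat A_K^i|.\tag{31}
$$

Since $\Delta|LM\hat A_K^i|\le\Delta_K|\hat A_K^i|$, comparison with (11) gives $y_j^\top\le|f|^\top Y_j$. Together with $\Delta|L\zeta|\le\Delta_S|\zeta|$, this proves the last inclusion.

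(i) Since $\Delta_l=d_l\bar w$, (16) gives $r_j=s_jd$. Since $\mathcal D\zeta=\nu(\zeta)\mathcal W$, one has $h_j^\star=s_j^\star\nu$. Substituting this in (25) and maximizing over the symmetric set $\mathcal W$ gives (19). This is the recursion (16) for $\beta_{\rm ex}$.

(ii) Let $r_j,s_j$ refer to $\beta_{\rm ex}$, and suppose inductively that $a_{j,i}\ge r_{j-1-i}$ for all $i<j$. Take $\zeta=e_l$, so that $\mathcal D\zeta=[\![\Delta_l]\!]$. Then (27) gives $a_{j+1,i+1}\ge a_{j,i}$, while (28) and (30) give $a_{j+1,0}\ge r_j$. This completes the induction. Finally, (29) and (30) give $c_{j+1}-c_j\ge s_j$. $\square$

### D. Proof of Proposition 3

Let $g^\star\ge1$. Choose a maximizer $w\ne0$ in (20), and take $f=w$. If $S=\sum_js_j^\star$ were finite, summing (19) over $j$ would give $S\ge\|w\|_2^2+g^\star S$, a contradiction.

Let $g^\star<1$. For $\lambda$ larger than the spectral radius of $\hat A_K$, set

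$$
g_\lambda=\max_{w\in\mathcal W}\sum_{i\ge0}\lambda^{-i-1}\nu(M\hat A_K^iw).
$$

The maximum is attained on the finitely many vertices of $\mathcal W$, so $g_\lambda$ is continuous in $\lambda$. Choose such a $\lambda<1$ with $g_\lambda<1$. Given $f$, choose $C$ with $|f^\top\hat A_K^jw|\le C\lambda^j$ for all $j$ and all $w\in\mathcal W$. Induction on (19) gives $s_j^\star\le C\lambda^j/(1-g_\lambda)$, which is summable.

For $\mathcal B^{\mathbb T}$, one has $\Delta_K=\bar w\,d^\top|L||M|$, so (11) gives

$$
Y_j\bar w=|\hat A_K^j|\bar w+\sum_{i<j}\big(d^\top|L||M||\hat A_K^i|\bar w\big)\,Y_{j-1-i}\bar w .
$$

Set $b=\sum_j|\hat A_K^j|\bar w$. If $g^{\mathbb T}<1$, every partial sum $S$ of $\sum_jY_j\bar w$ satisfies $S\le b+g^{\mathbb T}S$, so the series converges. If $g^{\mathbb T}\ge1$, then $b\ne0$, and a finite sum $S\ge0$ would satisfy $S=b+g^{\mathbb T}S$, which is impossible. $\square$

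### E. Proof of Theorem 2

(i) Let $r_j,s_j,Q_j$ refer to $\mathcal B^{\rm sdp}$, and let $r_j',s_j',Q_j'$ refer to $\mathcal B^{\rm ex}_{K_G}$. Suppose that $r_i\le r_i'$ for $i<j$. For every $\sigma\ge0$, (2) and monotonicity under row scaling give

$$
\beta_{\rm sdp}\big(Q_j\operatorname{diag}(\sigma)\big)
\le\beta_{\rm ex}\big(Q_j\operatorname{diag}(K_G\sigma)\big)
\le\beta_{\rm ex}\big(Q_j'\operatorname{diag}(K_G\sigma)\big).
$$

Taking $\sigma=\Delta_l$ and $\sigma=\bar w$ gives $r_j\le r_j'$ and $s_j\le s_j'$. This proves the inclusion by induction, and (21) follows from Proposition 2.

(ii) Let $Q$ be a nonzero integer matrix, so that $\beta_{\rm ex}(Q)\ge1$. Use the data of Lemma 3 with $\omega=1$, and take $f=e_1$. Write $g=\eta n+\beta_{\rm ex}(Q)\ge1$.

By (19), the coefficients of $\mathcal B^\star$ are $s_j^\star=g^j$, and those of $\mathcal B^\star_\alpha$ are $\alpha(\alpha g)^j$. Any number $t$ between the two tightenings therefore satisfies $g^{N-1}\le t\le\alpha N(\alpha g)^{N-1}$. For $N\ge2$, it follows that

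$$
\beta_{\rm ex}(Q)\le t^{1/(N-1)}\le(\alpha N)^{1/(N-1)}(1+\eta n)\,\alpha\,\beta_{\rm ex}(Q).
$$

Choose $N$ large and $\eta n$ small, both depending only on $\alpha$, so that the factor on the right is below $K_G$. The instance has polynomial size, and the claim follows from the result of [17] quoted in Section II. $\square$

### F. Proof of Theorem 3

(i) Let $Q_j,y_j$ refer to $\mathcal B^{\rm abs}$, and let $\pi_j^\star,h_j^\star,s_j^\star$ refer to $\mathcal B^\star_{\kappa_n}$. We show by induction that

$$
h_j^\star(\zeta)\ge y_j^\top\Delta|L\zeta|,\qquad s_j^\star\ge y_j^\top\bar w .
$$

Suppose that this holds for all indices below $j$. Then (25) gives $\max\{\pi_j^\star(\delta),\pi_j^\star(-\delta)\}\ge\|Q_j\delta\|_1$. Hence, for every $\sigma\ge0$,

$$
\max_{|\delta|\le\kappa_n\sigma}\pi_j^\star(\delta)
\ge\kappa_n\beta_{\rm ex}\big(Q_j\operatorname{diag}(\sigma)\big)
\ge\beta_{\rm abs}\big(Q_j\operatorname{diag}(\sigma)\big)=y_j^\top\sigma .
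$$

By (5), taking $\sigma=\Delta|L\zeta|$ and $\sigma=\bar w$ completes the induction. Thus $\mathcal B^{\rm abs}\subseteq\mathcal B^\star_{\kappa_n}$.

Now let $L=I$ and $f=\pm e_l$, so that $|f^\top\hat A_K^j|=e_l^\top|\hat A_K^j|$. Let $y_j$ solve (31) with $\mu\Delta$ in place of $\Delta$. By (11), (22) and induction, $e_l^\top Y_j\le y_j^\top$. Since $\mu\ge1$, this gives

$$
\mathcal B^{\mathbb T}\subseteq\mathbb B(\mathcal B^{\rm abs}_\mu)\subseteq\mathbb B(\mathcal B^\star_{\mu\kappa_n}).
$$

For (ii) and (iii), it suffices to find a rank-one model with $\hat A_K$ Schur and $\alpha g^\star<g^{\mathbb T}$. Indeed, for fixed $d$, both gains are proportional to the scale of $\bar w$. Choosing the scale so that $g^{\mathbb T}=1$, Proposition 3 gives the conclusion.

(ii) Apply Lemma 3 to the matrix $Q$ whose rows are all the sign vectors. Since $\hat A_K=0$, (22) holds with $\mu=1$. By Proposition 1, $g^{\mathbb T}/g^\star\to\kappa_n$ as $\eta\to0$.

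(iii) Set $c=1/(\mu-1)$, $d=(c,c,1)^\top$, $\bar w=\omega\mathbf 1$ and $K=[1\ \ {-1}]$. Choose $\hat\Theta$ so that $\hat A_K=\tfrac\lambda2\mathbf 1\mathbf 1^\top$, with $0<\lambda<1$. Then $\Delta_B|K|=(\mu-1)\Delta_A$, so (22) holds. Since $K\hat A_K=0$ and $|\hat A_K^i|\mathbf 1=\lambda^i\mathbf 1$,

$$
g^{\mathbb T}=\frac{2\omega(1+c)}{1-\lambda},\qquad
g^\star\le2\omega+\frac{2\omega c}{1-\lambda}.
$$

Hence $g^{\mathbb T}/g^\star\ge(1+c)/(1-\lambda+c)$, and this bound tends to $\mu$ as $\lambda\to1$. $\square$

### G. Proof of Theorem 4

Given (24), the argument is that of [1]. All four tubes satisfy $\mathcal B(1;\xi)=\mathcal D\xi(0)\oplus\mathcal W$, because $\mathcal P(0)=\{I\}$ and the three functions (1) agree on a single row. Let $N_k^*$ and $J_k^*$ be the optimal horizon and cost at time $k$.

**Case 1 ($N_k^*>1$).** Take $\delta=x(k+1)-z(1)$. By (24), applied to the constraint directions, the shifted plan (23) is feasible at time $k+1$ with horizon $N_k^*-1$. It satisfies $v^+(j)-Kz^+(j)=v(j+1)-Kz(j+1)$, so $J_{k+1}^*\le J_k^*-\gamma$.

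**Case 2 ($N_k^*=1$).** The terminal constraint gives $x(k+1)\in\mathcal X_f$. From any $x\in\mathcal X_f$, the plan with $N=1$ and $v(0)=Kx$ is feasible by Assumption 1. Its cost is $\gamma$, and it is the unique optimum by Assumption 2. Case 2 therefore repeats at all later times, with $u=Kx$.

This proves feasibility at all times, and the constraints at $j=0$ give $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$. Since $J_k^*\ge\gamma$, Case 2 first occurs at a time $\bar k$ with $\bar k+1\le J_0^*/\gamma$. The last statement follows from (18). $\square$
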